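# The Exact Value of Slow Shaping for Unions of Two Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

In shaped search, an agent looks for a point in a target occupying a fraction $1/R$ of its domain. It queries, in temporal order, a fixed sequence of nested concepts whose measures shrink by a known factor $\gamma$. For intervals, $O(\log R)$ queries suffice when $\gamma\ge1/2$. We determine the cost for unions of two intervals at every shrinking rate. With $K=\min\{R,1/(1-\gamma)\}$, the optimal expected number of queries is $\Theta(R/\log 2K)$. Thus slow teaching does help, but the slowest teacher saves only a factor of order $\log R$. Presenting the same sequence twice lowers the cost to $\Theta(R/\sqrt K+R^{2/3})$, and up to $R^{1/3}$ presentations do not improve this order. Deterministic agents need $\Omega(R)$ queries, whatever the rate and the number of presentations.

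**Keywords:** shaping; membership queries; lower bounds; non-convex concepts

## Introduction

A trainer who shapes a behavior starts with a lenient criterion for reward and tightens it in steps (Skinner, 1938). If the learner fails, two remedies suggest themselves: take smaller steps, or go through the lesson again. This paper measures the value of each in the model of Chhabra, Stefankovic, and Jacobs (2007), whose paper we call CSJ.

CSJ showed that shaping reduces the cost of a search from order $R$ to order $\log R$ when the reward regions are intervals. They conjectured that such savings require convexity. As evidence, they gave a sequence of unions of two intervals that forces order $R$ queries at $\gamma=1/2$. They also stated, without proof, that three intervals rule out an exponential saving at every $\gamma$. Their longer article shows that no agent for two intervals can manage with a bounded number of queries per oracle (Chhabra, Jacobs, & Štefankovič, 2007).

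These statements leave open the total cost for two intervals when $\gamma$ approaches 1 as $R$ grows. The CSJ example hides the target in the region removed at the first step. At a general rate this gives only $\Omega((1-\gamma)R)$, which is trivial for a slow teacher.

To see why slowness can matter, picture an array of $R$ rewarded cells. The teacher switches off one cell per step, from left to right, but skips the target. After the skip, the moving edge is one cell ahead of schedule. An agent that checks the edge every $\sqrt R$ steps notices this and finds the target with $O(\sqrt R)$ queries. A more awkward teacher always keeps one isolated cell behind the edge and occasionally exchanges it for a newer one. The edge then reveals nothing, and only the last isolated cell is the target. We show that, with suitable random exchange times, this teacher is the worst possible up to a constant factor.

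Our results for unions of two intervals are as follows, with $K=\min\{R,1/(1-\gamma)\}$.

| Access to the sequence | Randomized agents | Deterministic agents |
|---|---|---|
| One pass (the CSJ model) | $\Theta(R/\log 2K)$ | $\Theta(R)$ |
| From $2$ to $R^{1/3}$ passes | $\Theta(R/\sqrt K+R^{2/3})$ | $\Theta(R)$ |
| Any order | $R/\sqrt K$, up to a factor $O(\log R)$ | $\Theta(R)$ |

The first row raises the lower bound from $R/K$ to $R/\log 2K$ and shows that it can be raised no further. In particular, the convexity conjecture holds for this class at every rate. For the slowest teachers, the randomized costs are $R/\log R$, $R^{2/3}$, and roughly $\sqrt R$. The upper bounds use the model's promise that the measures of the concepts are known exactly.

Several techniques come from elsewhere. Drucker (2013) used a random dyadic time scale to obtain a $1/\log n$ guarantee in a prediction problem, and Qiao and Valiant (2019) proved that guarantee optimal. Our hard teacher divides its time equally among dyadic scales, as does the restart schedule of Luby, Sinclair, and Zuckerman (1993). Sampling and then following a trail from the best sample is the local search method of Aldous (1983), who also used a hidden random trail for a lower bound.

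We first give the model, then treat one pass and several passes, and finally examine the assumptions behind the savings.

## Formal Model

We use the model of CSJ, scaled so that the target has length 1. Intervals are closed, $|\cdot|$ denotes length, and logarithms are binary. We assume that $R$ exceeds an absolute constant. All implied constants are absolute.

**Definition 1** (Shaped search problem)**.** *Let $1/R\le\gamma<1$ and $k=\lceil\log_{1/\gamma}R\rceil$. An instance is a sequence of concepts $S=S_0\supseteq S_1\supseteq\dots\supseteq S_k=T$ with $|S_i|=R\gamma^i$ for $i<k$ and $|T|=1$.*

Unless stated otherwise, a concept is a union of at most two intervals. The instance is fixed in advance. The agent knows $S$, $R$, and $\gamma$, and may query the membership oracle $O_i$ of $S_i$. It *succeeds* when $O_k$ answers yes. Its *regret* is the expected number of queries until success on the worst instance.

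**Definition 2** (Passes)**.** *An agent goes back when it queries an oracle of smaller index than in its preceding query. It uses $p$ passes if it goes back at most $p-1$ times. It has free access if there is no restriction.*

Write $\varepsilon=1-\gamma$, so that $K=\min\{R,1/\varepsilon\}$. To *scan* a region is to query all multiples of $1/4$ in it. Since $T$ contains an interval of length $1/2$, scanning $S$ with $O_k$ gives regret $O(R)$.

For randomized lower bounds, we give a distribution on instances under which every deterministic agent making at most $N$ queries succeeds with probability at most $1/2$. Averaging over an agent's coins then gives regret at least $N/2$. Counting any query that lands in $T$ as a success would change these bounds only by a constant factor, because the agent could repeat its $N$ points at $O_k$.

## Finding a Point in a Union of Two Intervals

We begin with the algorithm. We may assume that $K$ exceeds a large constant, since otherwise scanning suffices. By sliding distant components of $S$ together until they are at distance 1, we may also assume $S\subseteq[0,R+1]$. Put
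$$D=\max\{\varepsilon R,R^{1/3}\},\qquad M=R^{2/3},\qquad n=\lfloor (R-M)/D\rfloor-1 .$$
Then $n=\Theta(R/D)=\Theta(\min\{K,R^{2/3}\})$.

For each *checkpoint* $t=0,\dots,n$, let $F_t$ be the first concept of length at most $R-tD$, and let $\mu_t=|F_t|$. A step of the teacher removes length at most $D$. Hence
$$\mu_{t-1}-\mu_t\le2D,\qquad M\le\mu_n\le M+2D .$$
We will repeatedly use the following observation.

> $(*)$ Suppose that $s<t$ and that $F_t$ has two components more than $\mu_s-\mu_t$ apart. Then they lie in different components of $F_s$. Each is within distance $\mu_s-\mu_t$ of every point of the component of $F_s$ containing it.

Indeed, a violation would place a segment longer than $\mu_s-\mu_t$ in $F_s\setminus F_t$.

The agent certifies that it has missed nothing important by comparing the length it has found with $\mu_t$. Let $\eta=1/(16(n+1))$ and $\theta_t=1/4+2t\eta$. A *frame* at $t$ is a pair $a\le b$ of points of $F_t$ such that

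- $a$ is within $\eta$ of the left end of its component,
- $b$ is within $\eta$ of the right end of its component, and
- $b-a\ge\mu_t-\theta_{t+1}$.

The extreme points of $S$ form a frame at 0. A component of $F_t$ containing neither $a$ nor $b$ has length at most $\theta_{t+1}<1/2$. So, given a frame at $n$, the agent can *finish* by scanning within distance $\mu_n$ of $a$ and $b$ with $O_k$. This takes $O(M+D)$ queries.

The following procedure looks for a frame.

> **Search$(t,w,Z)$**, for $w\ge1$ and a set $Z$ of at most two points. All queries go to $F_t$.
>
> 1. Query the multiples of $M/2$ in $[0,R+1]$, and scan within distance $w$ of $Z$.
> 2. Bisect to precision $\eta$ between $-1$ and the leftmost positive point, and between the rightmost positive point and $R+2$. Let $a$ and $b$ be the positive ends of the final brackets.
> 3. Scan within distance $w$ of $a$ and $b$, and repeat step 2 once. Return $(a,b)$ if $b-a\ge\mu_t-\theta_{t+1}$. Otherwise fail.

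The cost is $O(w+R/M+\log R)=O(w+D)$, and any pair returned is a frame.

**Lemma 1.** *If Search$(t,w,Z)$ fails, then $F_t$ has two components, both longer than $\theta_t$ and more than $w-1$ apart. One of them is more than $w-1$ from every point of $Z$.*

*Proof.* Positive points in two components would give $b-a\ge\mu_t-2\eta$, and the search would not fail. So all positive points lie in one component $C$. Step 1 hits a longest component, so $|C|\ge M/2$. Since $b-a\ge|C|-2\eta$, failure implies $\mu_t-|C|>\theta_t$. There is therefore a second component, longer than $\theta_t\ge1/4$. If it were within $w-1$ of $C$ or of $Z$, one of the scans would have hit it. □

To *audit* $t$ is to run Search$(t,8D,\emptyset)$. Call $t$ *open* if the audit would return a frame. This property depends only on the instance.

**Lemma 2** (Recovery)**.** *Given a frame at $s<t$, the agent can find a frame at $t$ with $O((t-s)D)$ queries to $F_t$.*

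*Proof.* Let $(a,b)$ be the frame, and run Search$(t,\mu_s-\mu_t+1,\{a,b\})$. Suppose that $F_t$ has two components longer than $\theta_t$ and more than $\mu_s-\mu_t$ apart. By $(*)$ they lie in different components of $F_s$. Both of these are longer than $\theta_t\ge\theta_{s+1}$, so one contains $a$ and the other contains $b$. By $(*)$ again, step 1 hits both components of $F_t$, and a frame is returned. In every other case, Lemma 1 rules out failure. □

**Lemma 3** (Tracking)**.** *Given a frame at $s$, the agent can visit $s+1,s+2,\dots$ in order and stop with a frame at any checkpoint $t$, which need not be chosen in advance. The cost is $O(t-s+(1+\nu)D)$, where $\nu$ is the number of open checkpoints in $(s,t]$.*

*Proof.* The agent works in episodes. An episode starts with a frame $(a,b)$ at a checkpoint $j$ and ends by auditing a later open checkpoint. It suffices to show that an episode costs $O(D)$ plus $O(1)$ per checkpoint.

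Suppose first that $b-a\le\mu_j+5D$. We claim that $j+1$ is open, so the episode can end there. Otherwise, by Lemma 1, $F_{j+1}$ has two components longer than $\theta_{j+1}$ and more than $8D-1$ apart. As in Lemma 2, they lie in distinct components of $F_j$, containing $a$ and $b$. The gap in $F_j$ is at most $b-a+2\eta-\mu_j\le5D+2\eta$. So the gap in $F_{j+1}$ is at most $7D+2\eta<8D-1$, a contradiction.

Suppose now that $b-a>\mu_j+5D$. Then $a$ and $b$ lie in components more than $5D$ apart. Set pointers $u=a$ and $v=b$, and update each at every subsequent checkpoint $t$ as follows. Query the multiples of $D$ within distance $3D$ of the pointer, and then the multiples of $1/4$ within that distance. Skip points already known to be negative. Stop at the first positive point and move the pointer there. The gap exceeds $5D$, so a pointer never crosses it.

If an update finds no positive point, then $t$ is open, and the episode ends with an audit. Indeed, if $t$ were not open, Lemma 1 and $(*)$ would give a component longer than $1/4$ within $2D$ of each pointer. To stop in the middle of an episode, bisect outward from $u$ and $v$. This gives a frame with $O(\log R)=O(D)$ queries.

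It remains to count the queries for one pointer. Any single update costs $O(D)$, which covers the last update of the episode. Among the other updates, one that finds a component of length at least $D$ costs at most seven queries. The first that finds a shorter component costs $O(D)$. All later queries lie in a fixed interval of length at most $7D$. They receive $O(D)$ negative answers in total, and one positive answer per checkpoint. □

Tracking is cheap when open checkpoints are rare. When they are frequent, random audits find them. The teacher can alternate between these situations, so the agent waits a random time before it resorts to tracking.

> **Algorithm 1** (one pass)
>
> 1. Set $\delta=n^{-1/3}$. Choose $\tau$ uniformly among the powers of two in $[n^{1/3},n^{2/3}]$. Declare checkpoint 0 a *mark*.
> 2. For $t=1,\dots,n$, audit $t$ independently with probability $\delta$. If this yields a frame, declare $t$ a mark and abandon any tracking. Otherwise let $s$ be the latest mark. If $t=s+\tau$, *wake up*: recover from $s$ and start tracking. If $t>s+\tau$, continue tracking.
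> 3. If $n$ is not a mark, obtain a frame at $n$. Do so by stopping the tracking if it is in progress, and by recovering from the latest mark otherwise. Finish.

The random audits cost $O(\delta nD)$ in expectation. The final recovery and the finish cost $O(\tau D+M)$. The terms $t-s$ in Lemma 3 sum to at most $n$.

Whether the agent wakes up at $t$ depends only on $\tau$ and the coins tossed up to $t$. Each later open checkpoint becomes a mark with probability $\delta$. Conditional on a wake-up, the expected number of open checkpoints before the next mark is therefore at most $1/\delta\le\tau$. By Lemmas 2 and 3, the remaining expected cost is $O(\tau D)$ per wake-up.

The marks cut $[0,n]$ into pieces whose lengths $L_1,L_2,\dots$ do not depend on $\tau$. A piece contains at most one wake-up, and contains none unless $L_j\ge\tau$. Summing over the $\Theta(\log n)$ possible values of $\tau$,
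$$\sum_\tau\tau\cdot\#\{j:L_j\ge\tau\}\le\sum_j2L_j=2n .$$
So wake-ups cost $O(nD/\log n)$ in expectation. The other costs total $O(n^{2/3}D+R^{2/3})$. Since $nD\le R$ and $\log n=\Theta(\log K)$, we have proved the upper bound.

**Theorem 1.** *For unions of two intervals and every $1/R\le\gamma<1$, a randomized one-pass agent achieves regret $O(R/\log 2K)$.*

We now construct the hard instances. The *cell* of an even integer $x$ is $[x,x+1]$. A *chain* is a sequence of even integers $0=x_0<x_1<\dots<x_r\le R-1$. Put $x_{r+1}=\infty$. For a *time* $\ell\in[0,R-1)$, define
$$S(\ell)=\begin{cases}[x_j,x_j+1]\cup[\ell+1,R], & x_j\le\ell<x_{j+1}-1,\\[2pt] [x_j,\;x_j+x_{j+1}-\ell]\cup[x_{j+1},R], & x_{j+1}-1\le\ell<x_{j+1},\end{cases}$$
and let $S(R-1)=[x_r,x_r+1]$. These sets are nested, and $|S(\ell)|=R-\ell$. Hence $S_i=S(\ell_i)$, with $\ell_i=R-\max\{R\gamma^i,1\}$, is a valid instance.

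The set $S(\ell)$ depends only on the chain elements that are at most $\ell+1$. A query at point $y$ and time $\ell$ *hits* $x_j$ if $y$ is in the cell of $x_j$ and $x_j-1\le\ell<x_{j+1}$. A query that hits nothing has an answer independent of the chain: yes exactly when $\ell+1\le y\le R$ and $\ell<R-1$. Success requires a hit on $x_r$.

We draw chain elements from *blocks* $B_1<\dots<B_m$, each consisting of $\Delta$ even integers in $[2,R-1]$. We require $m=\Theta(K)$ and $m\Delta=\Theta(R)$, and also that either $\Delta=1$ or $B_i\subseteq(\ell_{i-1}+1,\ell_i]$ for all $i$. Such blocks exist:

- If $\varepsilon R<16$, use all available even integers as singleton blocks.
- Otherwise take $m=\lceil1/(2\varepsilon)\rceil$. For $i\le m$ we have $R\gamma^{i-1}>R/2$, so $\ell_i-\ell_{i-1}\ge\varepsilon R/2-1$. The required interval thus contains at least $\varepsilon R/4-2\ge\varepsilon R/8$ even integers. Take $\Delta=\lceil\varepsilon R/8\rceil$.

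In both cases, for every oracle time $\ell$, the block of $x$ determines whether $x\le\ell$ and whether $x\le\ell+1$.

**Theorem 2.** *For unions of two intervals and every $1/R\le\gamma<1$, every randomized one-pass agent has regret $\Omega(R/\log 2K)$.*

*Proof.* If $m<8$, then $\Delta=\Omega(R)$. Take $r=1$ and $x_1$ uniform in $B_1$. The answers do not depend on $x_1$ until it is hit, so $N$ queries succeed with probability at most $N/\Delta$.

Otherwise let $H\ge0$ be the largest integer with $(H+1)2^H\le m/8$. Then $2^H\Delta=\Omega(R/\log 2K)$.

*The distribution.* Build the chain in rounds. Each round independently draws a height $h\in\{0,\dots,H\}$ with $\Pr[h\ge i]=2^{-i}$. It groups the next unused blocks into consecutive windows $W_0,\dots,W_h$, where $W_i$ has $2^i$ blocks. It then adds to the chain one independent uniform element of each window. Stop after the first round of height $H$, or after a round that brings the number of blocks used above $m/2$. Every round fits, because $2^{H+1}\le m/4$.

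A round uses $H+1$ blocks in expectation. Without the second stopping rule, there would be $2^H$ rounds in expectation. By Wald's identity and Markov's inequality, the chain therefore ends with a round of height $H$ with probability at least $3/4$.

*The queries of one round.* Fix a deterministic one-pass agent making at most $N$ queries. Assign a query at time $\ell$ to the last block that has an element at most $\ell+1$, if there is one. Charge the query to the round using that block, or to the last round if the block is unused.

Consider a round that takes place, and condition on all earlier rounds. This determines the potential windows $W_0,\dots,W_H$. It also determines the agent's run up to its first query assigned to $W_0$ or to a later block.

Continue the run from that query on the assumption that no element of this or a later round is hit. The answers are then determined. Indeed, an element of an earlier round can be hit only if $\Delta=1$, in which case the element of $W_0$, and hence the answer, is known. We obtain a fixed list of queries.

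Give a listed query *level* $i$ if its block is in $W_i$, and level $H$ if its block is beyond $W_H$. The agent uses one pass, so levels never decrease along the list. Give a query of level $i$ the *weight* $2^{-i}/\Delta$, and let $V$ be the total weight of the list.

Given any value $h\ge i$, the only elements of this or a later round that a listed query of level $i$ can hit are those in $W_{i-1}$ and $W_i$. The query lies in at most one cell. Its probability of such a hit is thus at most twice its weight.

Take a listed query of level $i$ whose predecessors have total weight less than $1/4$. It is actually made, and charged to this round, if $h\ge i$ and no predecessor hits an element of the round. This event has probability at least $2^{-i}/2$. The number $Q$ of queries charged to the round therefore satisfies
$$\mathbb E\,Q\ \ge\ \frac\Delta2\min\{V,1/4\}.$$
If the round has height $H$ and the agent succeeds, then some listed query hits an element of the round. Hence
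$$\Pr[h=H\text{ and success}]\ \le\ 2^{-H}\min\{2V,1\}\ \le\ \frac{8\,\mathbb E\,Q}{2^H\Delta}.$$

*Summing.* Remove the conditioning and sum over rounds. At most $N$ queries are charged in all, so the success probability is at most $1/4+8N/(2^H\Delta)$. This is at most $1/2$ when $N\le2^H\Delta/32$. □

## Temporal Order is Important

Algorithm 1 tracks from many marks because it cannot tell which will be the last. A second pass removes this difficulty.

> **Algorithm 2** (two passes)
>
> 1. Audit each checkpoint independently with probability $\delta=n^{-1/2}$. Let $s$ be the last checkpoint at which this yields a frame, or 0 if there is none.
> 2. Go back, track from $s$ to $n$, and finish.

**Theorem 3.** *For unions of two intervals and every $1/R\le\gamma<1$, the optimal randomized regret is*

*(a) $\Theta(R/\sqrt K+R^{2/3})$ with $p$ passes, for every $2\le p\le R^{1/3}$;*

*(b) $\Omega(R/\sqrt K)$ and $O(R\log R/\sqrt K)$ with free access.*

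*Proof.* *Upper bound in (a).* The expected number of open checkpoints after $s$ is at most $1/\delta$. By Lemma 3, Algorithm 2 costs
$$O(\delta nD+n+D/\delta+M)=O(R/\sqrt n+R^{2/3})=O(R/\sqrt K+R^{2/3}).$$

*Upper bound in (b).* Use instead $D=\max\{\varepsilon R,\log R\}$ and $M=\sqrt R$, so that $n=\Theta(\min\{K,R/\log R\})$. Query the multiples of $M/2$ only once, at $F_n$, and supply the two extreme positive points to every call of Search. A component of $F_t$ containing both points contains a longest component of $F_n$. So Lemma 1 remains valid. Search now costs $O(w+\log R)$, so Lemma 2 remains valid too.

Replace tracking by the following iteration. From a frame at $j<n$, recover at $j+1$ and audit $j+1$. If it is open, start the next iteration there.

Otherwise the recovery has found points in both components, by the proof of Lemma 2. The failed audit has located one component to precision $\eta$, and the gap exceeds $8D-1$, so a point of the gap is known. Locate all four endpoints to precision $\eta$ by bisection, and let $u,v$ be the resulting approximate midpoints of the components. Find by binary search the last checkpoint $j'$ with $u,v\in F_{j'}$. Bisect outward to obtain a frame at $j'$, and start the next iteration there.

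An iteration costs $O(D)$. If $j'+1$ is again not open, then by Lemma 1 and $(*)$ each component of $F_{j+1}$ contains one component of $F_{j'+1}$. Both of the latter are longer than $1/4$. One of them omits the corresponding approximate midpoint, so it has at most $3/4$ of its former length. Hence only $O(\log R)$ consecutive iterations can audit checkpoints that are not open.

Algorithm 2 with sampling probability $\delta$ now costs $O(\delta nD+D\log R/\delta+\sqrt R)$. If $n\ge\log R$, take $\delta=\sqrt{(\log R)/n}$. Otherwise simply scan $S$. In both cases the cost is $O(R\sqrt{(\log R)/n})=O(R\log R/\sqrt K)$.

*Lower bounds.* For $r\le m$, form $r$ consecutive windows of $\lfloor m/r\rfloor$ blocks. Each has $A=\lfloor m/r\rfloor\Delta=\Theta(R/r)$ elements. Choose $x_1,\dots,x_r$ independently and uniformly, one from each window.

Give the agent the following *strong oracle*. A query $(y,\ell)$ reveals whether $y$ lies in the cell of a chain element $x_j$. If it does, $x_j$ is *found*. The element $x_0$ is found from the start. If $x_j$ had already been found before this query, and $j<r$, the query also reveals which of these holds:
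$$x_{j+1}\le\ell,\qquad \ell<x_{j+1}\le\ell+1,\qquad x_{j+1}>\ell+1 .$$
The middle outcome determines $x_{j+1}$. Asking a strong query twice therefore determines the ordinary answer. So it suffices to consider deterministic agents that try to find $x_r$ with at most $N\le A/5$ strong queries.

Each answer constrains the chain elements separately. Given the transcript, they thus remain independent and uniform on their sets of candidates. While neither $x_{j-1}$ nor $x_j$ has been found, a query that misses $x_j$ eliminates at most one of its candidates. The probability that some element is found before its predecessor is therefore at most $N/(A-N)\le1/4$.

*Stage $j$* begins just after $x_{j-1}$ is found, provided that $x_j$ has not been found, and ends when $x_j$ is found. At its beginning, condition on the transcript and on all $x_i$ with $i\ne j$. Then $x_j$ is uniform on at least $A/2$ candidates. Until it is found, the answers depend on it only through the three-way comparisons. We count in two ways the candidates for which the stage ends within $q$ queries.

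1. The comparisons depend only on the block of $x_j$. So there are at most $q$ such candidates per block, and at most $qA/\Delta$ in total.
2. Count only candidates for which the agent does not go back within the stage. The run in which every comparison says $x_j>\ell+1$ tests at most $q$ candidates. The actual run can depart from it at one of at most $q$ queries. The middle outcome accounts for one candidate per departure. After the outcome $x_j\le\ell$, all later comparisons have that same outcome, which accounts for at most $q$ candidates per departure. The total is at most $3q^2$.

With free access, set $q=\Delta/16$ and call a stage *quick* if it ends within $q$ queries. With $p\le r/4$ passes, set $q=\sqrt{A/48}$ and call a stage quick if it ends within $q$ queries without going back. In either setting, a stage is quick with probability at most $1/8$. By Markov's inequality, at least $r/2$ stages are quick with probability at most $1/4$.

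Outside our two exceptional events, an agent that finds $x_r$ completes all $r$ stages, and at least $r/4$ of them take more than $q$ queries. Thus $\min\{A/5,rq/4\}$ queries succeed with probability at most $1/2$.

With free access, $r=\lceil\sqrt m\rceil$ gives $\Omega(R/\sqrt K)$. This also proves (a) when $K\le R^{2/3}$. When $K>R^{2/3}$, we have $r=4\lceil R^{1/3}\rceil\le m$, and the second choice of $q$ gives $\Omega(R^{2/3})$. □

## Limits of the Savings

The savings disappear if the agent has no coins. In one pass, they also disappear if the teacher has a third interval. The latter fact is a sharp form of the statement made in CSJ.

**Proposition 1.** *For every $1/R\le\gamma<1$, regret $\Omega(R)$ is necessary (a) for deterministic agents on unions of two intervals, even with free access, and (b) for randomized one-pass agents on unions of three intervals.*

*Proof.* (a) We answer strong queries adversarially. Maintain a found chain $x_0,\dots,x_j$ and a current block, initially $B_1$, that is promised to contain $x_{j+1}$. This determines all comparisons. An element of a block is *tested* when its cell is first queried.

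Declare each newly tested element to be outside the chain, unless it is the last untested element of the current block. In that case make it $x_{j+1}$, and let the next block with an untested element become current. While any untested element remains, the current block has one. Ending the chain with that element agrees with all answers and leaves the target unfound. The agent therefore needs $m\Delta=\Omega(R)$ strong queries.

(b) Choose independent uniform even integers $x\in[0,R/3]$ and $z\in[2R/3,R-1]$. Let $T=[x,x+1]$, and use
$$S(\ell)=\begin{cases}[\ell,R], & \ell\le x,\\ [x,z]\cup[z+\ell-x,R], & x<\ell\le x+1,\\ T\cup[\ell,z]\cup[z+1,R], & x+1<\ell<z,\\ T\cup[\ell+1,R], & z\le\ell<R-1.\end{cases}$$
These sets are nested and have length $R-\ell$. For $\ell\le R/2$ they agree with $[\ell,R]$ outside the cells of $x$ and $z$. With $N$ queries, the agent touches either cell in that period with probability $O(N/R)$. Afterwards, the answers outside $T$ depend only on $z$, which is independent of $x$. So the success probability is $O(N/R)$. □

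Exact lengths are needed as well. If they were promised only to within an additive 1, the teacher could use the intermediate concepts $T\cup[\ell_i+1,R]$, with $T$ a random cell. No query outside $T$ would then carry information, and the regret would be $\Omega(R)$.

## Summary

We determined the one-pass regret of shaped search for unions of two intervals, up to a constant factor, at every shrinking rate. Making the teacher's steps $K$ times smaller saves a factor of order $\log K$, and the saving stops growing at $K=R$. This confirms the convexity conjecture of CSJ for the class, while showing that their linear lower bound does not extend to slow teachers.

Repeating a slow sequence is worth much more. For the slowest teachers, a second pass lowers the regret from order $R/\log R$ to order $R^{2/3}$, and free access lowers it to roughly $\sqrt R$. We leave open the logarithmic gap for free access, and the value of repetition for three or more intervals.

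## References

Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, **11**, 403–413.

Chhabra, M., Jacobs, R. A., & Štefankovič, D. (2007). Behavioral shaping for geometric concepts. *Journal of Machine Learning Research*, **8**, 1835–1865.

Chhabra, M., Stefankovic, D., & Jacobs, R. A. (2007). A theoretical model of behavioral shaping. *Proceedings of the Annual Meeting of the Cognitive Science Society*.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, **5**(3). arXiv:1101.4446.

Luby, M., Sinclair, A., & Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, **47**, 173–180.

Qiao, M., & Valiant, G. (2019). A theory of selective prediction. *Proceedings of the Conference on Learning Theory*. arXiv:1902.04256.

Skinner, B. F. (1938). *The Behavior of Organisms.* New York: Appleton-Century-Crofts.
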